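# Exact Convergence Rates for the Semiparametric Inner Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Kang and Liu [14] defined the inner envelope of a multivariate regression without linearity or normality and developed root-$n$ theory for it. That theory needs a nonsingular information matrix, which the definition does not guarantee. We determine how fast the inner envelope can be estimated when this requirement is dropped, for smooth light-tailed responses and a categorical regressor. The local minimax rate is always $n^{-\rho}$ with $\rho$ rational. A single estimator, with one more moment condition than parameters, attains it without knowing $\rho$. For the inner envelope, every rational $\rho\in(0,1/2]$ occurs. For the immaterial space, the possible values are exactly $1/2$, $1/4$ and the rationals in $(0,1/6]$. The inner envelope itself loses the root-$n$ rate only if two linear combinations of the responses are exactly normal with equal variances in every group.

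## 1. Introduction

### 1.1 Background

The envelope of Cook, Li and Chiaromonte [5] splits a response vector $Y\in\mathbb R^r$ into a part that is material to a regressor $X$ and a part that is not. Su and Cook [18] introduced a finer split into three orthogonal spaces: the inner envelope $\mathcal S_1$, an intermediate space $\mathcal S_2$ and an immaterial space $\mathcal S_3$. In their normal linear model, $\mathcal S_1\oplus\mathcal S_2$ is the column space of the coefficient matrix.

Ma, Kang and Liu [14] observed that the three spaces can be defined by independence conditions alone. They also let $\mathcal S_3$ have any dimension, so that it need no longer be determined by the mean. This freedom is used in their data analysis, which has three regressors while $\mathcal S_1\oplus\mathcal S_2$ has dimension at least five. Their limit theorems require a full-rank Jacobian or an invertible information matrix.

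We ask what this freedom costs. If we assume only that the three spaces are well defined, at what rate can each of them be estimated, and which rates are possible?

### 1.2 Our Contributions

Our main tool is an equivalence between two measures of how wrong a candidate triple of spaces is. One is the Hellinger distance from the true law to the infinite-dimensional family of laws having that triple. The other is the length of a vector of $q+1$ randomly chosen moment conditions, where $q$ is the number of parameters. Theorem 1 shows that they agree up to constant factors, however degenerate the law is. Consequently, a generalized method of moments (GMM) estimator is rate optimal, and so is the associated confidence set.

We then classify the rates. The space $\mathcal S_2$, which distinguishes the inner envelope from the envelope, is always as slow as $\mathcal S_3$, and without it the rate is root-$n$. The space $\mathcal S_1$ is never slower than the other two, and it is root-$n$ estimable unless the responses contain a normal pair with equal variances (Theorem 3). Theorem 4 lists all exponents that occur. With $r$ normal responses, the smallest exponent is exponentially small in $r$ (Theorem 5).

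Several lines of work are related. Jacobson [10] extends the ordinary envelope to nonparametric regression. The space $\mathcal S_3$ is known in machine learning as the stationary subspace, and [11, 12] study its generic identifiability by algebraic geometry. Slow rates under singular information are known for parametric likelihoods [16], finite mixtures [3, 9] and GMM [7]. Watanabe [21] treats singular parametric models by resolution of singularities, and our Lemma 1 adapts his standard form. Yang and Wu [22] obtain minimax rates near nonidentification when an order governing the lower bound agrees with an order governing the upper bound. Theorem 1 proves an agreement of this kind at every law in our class, with unknown densities that need not be analytic. The passage from it to rates follows the modulus of continuity approach of [6]. To our knowledge, neither this equivalence nor the classification was known.

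Section 2 reviews the model and gives a singular example. Section 3 presents the estimator and its optimality, and Section 4 classifies the rates. Section 5 treats confidence sets and dimension selection. Section 6 discusses limitations, and Section 7 contains all proofs.

## 2. Preliminaries

### 2.1 Notation

We observe $n$ independent copies of $(Y,X)$. The regressor takes values in $\{1,\dots,K\}$, $K\ge2$, with fixed positive probabilities. Under the true law $P$, the density, characteristic function, mean and covariance of $Y$ in group $x$ are $f_x$, $\phi_x$, $\mu_x$ and $\Sigma_x$.

We write $H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ for the Hellinger distance, $\|\cdot\|$ for the Frobenius norm and $[M,N]=MN-NM$. The relation $a\asymp b$ means $ca\le b\le Ca$. The positive constants $c,C$ may depend on $P$, but not on $n$ or on the argument of the functions being compared. Analytic means real analytic.

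### 2.2 Review: The Semiparametric Inner Envelope

Let $\Theta$ be the set of orthogonal decompositions $\theta$ of $\mathbb R^r$ into spaces $\mathcal S_1(\theta),\mathcal S_2(\theta),\mathcal S_3(\theta)$ of dimensions $u\ge1$, $d\ge0$ and $r-u-d\ge1$. It is a compact connected analytic manifold of dimension
$$q=u(r-u)+d(r-u-d).$$
Let $\Pi_i(\theta)$ be the orthogonal projection onto $\mathcal S_i(\theta)$, and put $\delta_i(\theta,\theta')=\|\Pi_i(\theta)-\Pi_i(\theta')\|$. The model of [14] consists of two conditions.

**Condition 1.** $\Pi_3(\theta)Y$ is independent of $X$.

**Condition 2.** $\Pi_1(\theta)Y$ and $Y-\Pi_1(\theta)Y$ are independent given $X$.

The case $d=0$ is the ordinary envelope. We call a vector $v$ *immaterial* if $v^{\mathsf T}Y$ is independent of $X$. We call a subspace *reducing* if its projection satisfies Condition 2.

### 2.3 Problem: The Information Can Vanish at an Identified Law

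Let $X\in\{1,2\}$, let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be independent standard normal errors, and set
$$Y=(X+2\varepsilon_1,\;X\varepsilon_2+\varepsilon_3,\;\varepsilon_3)^{\mathsf T}.\tag{1}$$
The three coordinate axes form the only triple of lines satisfying Conditions 1 and 2. Now tilt $\mathcal S_3$ toward $\mathcal S_2$. Given $X$, the variable $Y_3+aY_2$ is centered normal with variance $(1+a)^2+a^2X^2$. A tilt of size $a$ thus violates Condition 1 only to order $a^2$. Correspondingly, the efficient score given in [14] for this direction is zero, because it is a multiple of $E(Y_2\mid Y_3,X)-E(Y_2\mid Y_3)$.

The results below show that the optimal rates in (1) are $n^{-1/2}$ for $\mathcal S_1$ and $n^{-1/4}$ for $\mathcal S_2$ and $\mathcal S_3$.

## 3. A Rate-Optimal Estimator

### 3.1 Assumptions

Let $\theta_0=(\mathcal S_1,\mathcal S_2,\mathcal S_3)$ be the true triple. We abbreviate $\Pi_i=\Pi_i(\theta_0)$ and $\delta_i(\theta)=\delta_i(\theta,\theta_0)$.

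**Assumption A1** (Largest spaces). Conditions 1 and 2 hold at $\theta_0$. The space $\mathcal S_3$ contains every immaterial vector, and $\mathcal S_1$ contains every reducing subspace orthogonal to $\mathcal S_3$.

**Assumption A2** (Tails and smoothness). We have $Ee^{c|Y|}<\infty$ for some $c>0$. Each $f_x$ is positive and infinitely differentiable, and each ratio $\partial^\gamma f_x/f_x$ has moments of all orders under $f_x$.

Assumption A1 is the requirement in [14] that $\mathcal S_3$ and then $\mathcal S_1$ be largest, read in the sense of inclusion. It makes $\theta_0$ the only point of $\Theta$ satisfying both conditions. Assumption A2 holds, for example, for normal groups and for finite normal location mixtures.

Let $\mathcal M(\theta)$ be the set of all laws satisfying Conditions 1 and 2 at $\theta$. Let $\mathcal M^*(\theta)$ be the subset satisfying A1 and A2 with true triple $\theta$. Our upper bounds allow competing laws from the larger class, and our lower bounds use only the smaller one.

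### 3.2 A GMM Estimator with $q+1$ Moments

For $\xi\in\mathbb R^r$, define
$$
\begin{aligned}
A_x(\theta,\xi)&=\phi_x(\xi)-\phi_x\{\Pi_1(\theta)\xi\}\,\phi_x\{\xi-\Pi_1(\theta)\xi\},\\
B_x(\theta,\xi)&=\phi_x\{\Pi_3(\theta)\xi\}-\phi_1\{\Pi_3(\theta)\xi\}.
\end{aligned}
$$
Collect their real and imaginary parts in $F(\theta,\xi)\in\mathbb R^{4K}$, and put
$$D(\theta)^2=\int_{|\xi|\le1}|F(\theta,\xi)|^2\,d\xi .$$
The exponential moment makes $F$ and $D^2$ analytic. Hence $D(\theta)=0$ exactly when $F(\theta,\cdot)\equiv0$, that is, when $\theta=\theta_0$. The function $D$ is also Lipschitz.

Before seeing the data, draw independent standard normal vectors $(\xi_j,c_j)\in\mathbb R^r\times\mathbb R^{4K}$ for $j=0,\dots,q$, and keep them fixed. Set
$$g(\theta)=\big(c_j^{\mathsf T}F(\theta,\xi_j)\big)_{j=0}^q .$$
Define $\hat g$ in the same way from the empirical characteristic functions $\hat\phi_x$, with $\hat\phi_x=1$ for an empty group. The estimator $\hat\theta$ is a minimizer of $|\hat g|$ over $\Theta$. All results hold, at each $P$, for almost every draw, and constants may depend on the draw. The index $i=2$ is omitted when $d=0$.

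**Theorem 1.** *Under A1 and A2, uniformly over $\theta\in\Theta$,*
$$|g(\theta)|\;\asymp\;D(\theta)\;\asymp\;\inf_{P'\in\mathcal M(\theta)}H(P,P')\;\asymp\;\inf_{P'\in\mathcal M^*(\theta)}H(P,P').\tag{2}$$
*For each $i$ there is a largest number $\rho_i=\rho_i(P)$ such that $\delta_i\le CD^{2\rho_i}$ on $\Theta$. It is rational and lies in $(0,1/2]$.*

It is known that a few generic members of an analytic family of equations have the same zero set as the whole family [1, 17]; see [4] for random frequencies in testing. Theorem 1 shows that they also reproduce the size of the Hellinger distance near a degenerate zero.

The number $q+1$ cannot be reduced. Suppose all $\rho_i=1/2$. A smooth map $g:\Theta\to\mathbb R^q$ with $|g|\asymp D$ would then have exactly one zero, and that zero would be nondegenerate. This is impossible, since a map from a closed $q$-manifold to $\mathbb R^q$ has degree zero modulo 2.

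The next theorem identifies $n^{-\rho_i}$ as the local minimax rate. Let $\mathcal N_n(L)$ be the set of pairs $(\theta',P')$ with $P'\in\mathcal M(\theta')$ and $H(P,P')\le Ln^{-1/2}$. Define $\mathcal N_n^*(L)$ likewise with $\mathcal M^*$.

**Theorem 2.** *Under A1 and A2, for every $L>0$ and every $i$,*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\mathcal N_n(L)}P'\{\delta_i(\hat\theta,\theta')>Mn^{-\rho_i}\}=0 .$$
*Conversely, for some $c>0$,*
$$\liminf_{n\to\infty}\inf_{\tilde\theta}\sup_{\mathcal N_n^*(L)}P'\{\delta_i(\tilde\theta,\theta')\ge cn^{-\rho_i}\}\ge1/3,$$
*where the infimum is over all estimators.*

## 4. The Possible Rates

### 4.1 When the Root-$n$ Rate Survives

We say that $P$ has a *normal pair* if there are unit vectors $w\in\mathcal S_1$ and $t\perp\mathcal S_1$ such that, within each group, $w^{\mathsf T}Y$ and $t^{\mathsf T}Y$ are normal with equal variances.

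**Theorem 3.** *Suppose A1 and A2 hold.*

*(a) If $d=0$, then $\rho_1=\rho_3=1/2$. If $d\ge1$, then $\rho_1\ge\rho_2=\rho_3$.*

*(b) If the vectors $\mu_x-\mu_1$ span $\mathcal S_1\oplus\mathcal S_2$, then all $\rho_i=1/2$.*

*(c) If $P$ has no normal pair, then $\rho_1=1/2$.*

Parts (a) and (b) show that the envelope and the setting of Su and Cook keep the root-$n$ rate under every error law allowed by A2. Slow rates therefore come from the freedom introduced in [14]. Part (c) holds no matter how small $\rho_3$ is, even though $\mathcal S_1$ is defined in terms of $\mathcal S_3$.

For $\mathcal S_3$, slow rates arise in simple designs and can be unavoidable.

**Proposition 1.** *Suppose A1 and A2 hold.*

*(a) Let $d=1$ and $\rho_1=1/2$, and let $U$ and $V$ be the coordinates of $Y$ in $\mathcal S_2$ and $\mathcal S_3$. Then $\rho_3=1/(2k)$, where $k$ is the least positive integer for which $E(U^k\mid V,X)$ depends on $X$.*

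*(b) If there are two groups, both normal, and $d\ge2$, then $\rho_3=1/4$.*

In example (1), a unit vector $t\perp\mathcal S_1$ whose variance is the same in both groups has variance $1$, whereas $Y_1$ has variance $4$. So there is no normal pair, and Proposition 1(a) applies with $k=2$.

### 4.2 The Complete List

**Theorem 4.** *As $r,K,u,d$ vary and $P$ ranges over the laws satisfying A1 and A2, the sets of values taken by the exponents are*
$$\{\rho_1(P)\}=\mathbb Q\cap(0,\tfrac12],\qquad \{\rho_3(P)\}=\{\tfrac12,\tfrac14\}\cup\big(\mathbb Q\cap(0,\tfrac16]\big).$$
*Every value is attained with normal groups and $\dim\mathcal S_1=\dim\mathcal S_3=1$.*

For instance, the inner envelope can have optimal rate $n^{-1/3}$ or $n^{-2/5}$, while the immaterial space can have neither. The proof encodes an arbitrary polynomial system with an isolated zero in the group covariances. The same encoding shows how quickly the worst case deteriorates with the number of responses.

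**Theorem 5.** *If A1 holds and all groups are nondegenerate normal, then $\rho_i\ge1/(3^{u+d}+1)$ for every $i$. For each $r\ge4$ there is such a law, with $r$ responses and $r$ groups, for which*
$$\rho_1=\rho_2=\rho_3=2^{-(r-2)}.$$

Thus nine normal responses already allow an optimal rate of $n^{-1/128}$.

## 5. Confidence Sets and Dimension Selection

Let $n_x$ be the size of group $x$, let $0<\alpha<1/3$, and define
$$\mathcal C_n=\Big\{\theta:\ |\hat g(\theta)|^2\le\frac{13K\sum_j|c_j|^2}{\alpha\min_xn_x}\Big\},$$
with $\mathcal C_n=\Theta$ if a group is empty.

To select dimensions, draw moments separately for each candidate pair $(\dim\mathcal S_3,\dim\mathcal S_1)$. Choose the lexicographically largest pair for which $\min|\hat g|\le n^{-1/2}\log n$, and any pair if none qualifies.

**Theorem 6.** *For every $n$, every $\theta$ and every law in $\mathcal M(\theta)$, the set $\mathcal C_n$ covers $\theta$ with probability at least $1-\alpha$. Under A1 and A2, the following also hold.*

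*(a) The $\delta_i$-diameter of $\mathcal C_n$ is $O_P(n^{-\rho_i})$.*

*(b) Any confidence set with coverage $1-\alpha$ throughout $\bigcup_\theta\mathcal M^*(\theta)$ has $\delta_i$-diameter at least $cn^{-\rho_i}$ with $P$-probability at least $1-3\alpha$, for all large $n$.*

*(c) The selected dimensions are correct with $P$-probability tending to one.*

Part (b) is a lower bound at the fixed law $P$, with no supremum over neighboring laws. By part (c), the rates at $P$ are unchanged when the dimensions are estimated.

## 6. Summary and Discussion

We have found the optimal rate for each of the three inner envelope spaces and listed all rates that occur. A slow rate concerns the spaces themselves and need not carry over to the regression coefficients. Indeed, (4) below gives $\Pi_3(\hat\theta)(\mu_x-\mu_1)=O_P(n^{-1/2})$. Projecting the sample mean differences onto the estimate of $\mathcal S_1\oplus\mathcal S_2$ therefore preserves their root-$n$ consistency.

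The results have three limitations. First, the regressor is categorical; a continuous regressor adds the separate problem of estimating $\phi_x$ as a function of $x$. Second, we determine exponents but not constants, and the bases $2$ and $3$ in Theorem 5 do not match. Third, computing $\hat\theta$ is a nonconvex problem, for which we give no running-time guarantee.

## 7. Proofs

### 7.1 Two Lemmas

We use Hironaka's theorem in the following form [2, Section 4]. Let $h\not\equiv0$ be analytic on a compact connected analytic $q$-manifold. Then there is a surjective analytic map onto that manifold from a compact analytic $q$-manifold such that, in suitable coordinates centered at any point, the pullback of $h$ is a monomial times a nonvanishing analytic function.

**Lemma 1.** *There are finitely many analytic maps $\pi:(-2,2)^q\to\Theta$ such that the sets $\pi([-1,1]^q)$ cover $\Theta$ and each map has the following properties.*

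*(i) There is an analytic orthogonal matrix $O(s)$ whose three column blocks span the spaces of $\pi(s)$.*

*(ii) For some multi-indices $b$ and $a_i$, we have $D(\pi(s))\asymp|s^b|$ and $\delta_i(\pi(s))\asymp|s^{a_i}|$ on $[-1,1]^q$.*

*(iii) $F(\pi(s),\xi)=s^bG(s,\xi)$, where $G$ is analytic and $G(s,\cdot)\not\equiv0$ for every $s$.*

*Proof.* Apply Hironaka's theorem to $D^2\prod_i\delta_i^2$. By unique factorization of analytic germs, each factor becomes a monomial times a nonvanishing function. The exponents are even because the factors are nonnegative. Shrinking and rescaling the charts and using compactness gives (i) and (ii).

The $L_2$ norm of $F(\pi(s),\cdot)$ on the unit ball is locally $O(|s_k|^{b_k})$. Hence the derivatives $\partial_{s_k}^jF(\pi(s),\xi)$ with $j<b_k$ vanish on $\{s_k=0\}$ for $|\xi|\le1$. By analyticity they vanish there for all $\xi$. So $F(\pi(s),\xi)$ is divisible by $s^b$. Finally, $\int_{|\xi|\le1}|G|^2d\xi$ is the nonvanishing factor of $D^2\circ\pi$. ∎

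In particular, for each fixed $\xi$ and $\gamma$,
$$|\partial_\xi^\gamma F(\theta,\xi)|\le CD(\theta).\tag{3}$$

Let $\kappa_x(\xi)=\log E(e^{\xi^{\mathsf T}Y}\mid X=x)$ for small $\xi$. Let $\mathcal A$ be the algebra generated by the identity and all the Hessians $\nabla^2\kappa_x(\xi)$. Equivalently, it is generated by the identity and the Taylor coefficients of these Hessians at zero. This use of Hessians follows Theis's proof of the Darmois–Skitovich theorem [19].

**Lemma 2.** *For any law with an exponential moment, a subspace is reducing if and only if its projection commutes with $\mathcal A$. Under A1 and A2, $\mathcal S_1^\perp=\operatorname{span}(\mathcal A\mathcal S_3)$, and for each $M\in\mathcal A$ and each $x$,*
$$\|[\Pi_1(\theta),M]\|+|\Pi_3(\theta)(\mu_x-\mu_1)|+\|\Pi_3(\theta)(\Sigma_x-\Sigma_1)\Pi_3(\theta)\|\le CD(\theta).\tag{4}$$
*For normal groups, $D(\theta)$ is of the same order as the sum over $x$ of the left side of (4) with $M=\Sigma_x$.*

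*Proof.* A projection $\Pi$ is reducing exactly when $\kappa_x(\xi)=\kappa_x(\Pi\xi)+\kappa_x(\xi-\Pi\xi)$ near zero for all $x$. This holds exactly when the off-diagonal blocks of all Hessians vanish. The generators are symmetric, so the reducing subspaces are the $\mathcal A$-invariant ones. The largest of these that is orthogonal to $\mathcal S_3$ is $(\mathcal A\mathcal S_3)^\perp$.

By (3) at $\xi=0$, the two laws compared in $A_x$ have moments differing by $O(D(\theta))$. The same is true of their cumulants, which are polynomials in the moments. The cumulant generating function of the second law has a Hessian that commutes with $\Pi_1(\theta)$. This proves the commutator bound for the Taylor coefficients, and the product rule extends it to $\mathcal A$. The other two bounds follow in the same way from $B_x$.

The last assertion holds because a normal characteristic function is Lipschitz in its mean and covariance for $|\xi|\le1$. ∎

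### 7.2 Proof of Theorem 1

*Step 1: the random moments.* Fix a map $\pi$ from Lemma 1. We show that, almost surely, the functions $c_j^{\mathsf T}G(s,\xi_j)$, $j=0,\dots,q$, have no common zero. This is the dimension count of [1, 17], applied after dividing out the monomial.

Suppose the common zeros of the functions drawn so far are covered by countably many connected analytic submanifolds of dimension $k$. Initially $k=q$. Choose one point $s$ in each submanifold. Since $G(s,\cdot)\not\equiv0$, the next function is almost surely nonzero at all the chosen points.

If $k=0$, no common zero remains. If $k>0$, the function vanishes to finite order at each of its zeros on each submanifold. At such a zero, some partial derivative of it in local coordinates vanishes and has nonzero gradient. The zeros are therefore covered by countably many connected analytic submanifolds of dimension $k-1$. After $q+1$ draws no common zero remains.

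The event that there is no common zero in $[-1,1]^q$ is open, so by Fubini's theorem it has probability one. On this event, compactness gives $|g(\pi(s))|\asymp|s^b|\asymp D(\pi(s))$.

*Step 2: a lower bound on the Hellinger distance.* For $P'\in\mathcal M(\theta)$, the function $F(\theta,\cdot)$ computed under $P'$ is zero. The group characteristic functions under $P$ and $P'$ differ by at most $CH(P,P')$. Hence $D(\theta)\le CH(P,P')$.

*Step 3: from characteristic functions to densities.* Call a family of densities $p_s$, $s\in[-1,1]^q$, *tame* if $s\mapsto p_s(z)$ is positive and smooth for almost every $z$, and
$$\sup_s\int|\partial_s^\gamma p_s/p_s|^k\,p_s<\infty\qquad\text{for all }\gamma\text{ and }k\ge1 .$$
By the chain rule and Hölder's inequality, every $\partial_s^\gamma\sqrt{p_s}$ is then bounded in $L_2$.

Products of tame families in separate variables are tame, and so are marginals. To see the latter, use the inequality
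$$\sup_s|h(s)|\le C\sum_{\gamma\in\{0,1\}^q}\int|\partial^\gamma h(s)|\,ds .$$
With Fubini's theorem, it shows that each $\sup_s|\partial_s^\gamma p_s|$ is integrable. We may therefore differentiate a marginal under the integral sign. Its ratios are conditional expectations of the joint ratios, and Jensen's inequality applies.

Now let $p_s$ and $\tilde p_s$ be tame. Suppose that, at each frequency, their characteristic functions differ by $s^b$ times a smooth function of $s$. We claim that
$$H(p_s,\tilde p_s)\le C|s^b|.\tag{5}$$
If $s_k=0$ and $j<b_k$, the integrable function $\partial_{s_k}^j(p_s-\tilde p_s)$ has zero Fourier transform, so it vanishes almost everywhere. By continuity in $s$, one null set serves for all such $s$. The same derivatives then vanish for
$$R_s=\sqrt{p_s}-\sqrt{\tilde p_s}=(p_s-\tilde p_s)/(\sqrt{p_s}+\sqrt{\tilde p_s}).$$
Taylor's formula with integral remainder, applied in each coordinate in turn, gives
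$$R_s=\frac{s^b}{b!}\int(\partial^bR)_{(\tau_1s_1,\dots,\tau_qs_q)}\,\nu(d\tau)$$
for a probability measure $\nu$ on $[0,1]^q$. Minkowski's inequality proves (5).

*Step 4: a nearby law in $\mathcal M(\theta)$.* Let $\theta=\pi(s)$, and write $(W,U,V)$ for the three blocks of $O(s)^{\mathsf T}Y$. Their joint density in group $x$ is $p_{x,s}(z)=f_x(O(s)z)$. This family is tame by A2. We denote its marginal and conditional densities by superscripts. Lemma 1(iii) and (5) give
$$H(p_{x,s},\,p^W_{x,s}p^{UV}_{x,s})+H(p^V_{x,s},\,p^V_{1,s})\le C|s^b|.$$
The law whose group densities in these coordinates are $p^W_{x,s}\,p^{U\mid V}_{x,s}\,p^V_{1,s}$ belongs to $\mathcal M(\theta)$. By the triangle inequality it is within $CD(\theta)$ of $P$.

*Step 5: approximation from $\mathcal M^*(\theta)$.* To finish the proof of (2), we show that any law in $\mathcal M(\theta)$ with group densities is a limit in total variation, and hence in $H$, of laws in $\mathcal M^*(\theta)$.

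Work in the coordinates $Z=(W,U,V)$, and let $N$ be an independent standard normal vector. The law of $Z+\sigma N$ approaches that of $Z$ as $\sigma\to0$. For fixed $\sigma$, rounding each coordinate of $Z$ to a sufficiently fine and wide finite grid changes the law of $Z+\sigma N$ arbitrarily little. Rounding and adding $\sigma N$ both preserve Conditions 1 and 2.

So assume that $Z$ has finite support, that $V$ takes at least two values, and that $|W|_1,|U|_1<L_0$. Assign distinct numbers $L(v)>L_0$ to the values $v$ of $V$. In group 2 only, make two independent changes, each with small probability $\epsilon$:

- replace $W$ by $L_0$ times a uniformly chosen signed coordinate vector;
- replace $U$ by $L(V)$ times a uniformly chosen signed coordinate vector.

Both conditions still hold, and $Z+\sigma N$ satisfies A2. Its characteristic function is that of $Z$ times a nonvanishing spherical normal factor. It therefore has the same immaterial vectors and reducing subspaces as $Z$, and it suffices to check A1 for $Z$.

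If $(a,b)\ne0$, the largest possible value of $a^{\mathsf T}W+b^{\mathsf T}U+c^{\mathsf T}V$ is greater in group 2 than in group 1. Hence all immaterial vectors lie in $\mathcal S_3(\theta)$.

Sums of reducing subspaces are reducing, by Lemma 2. So if the last part of A1 failed, some reducing subspace orthogonal to $\mathcal S_3(\theta)$ would contain a nonzero vector of $\mathcal S_2(\theta)$. Some $b^{\mathsf T}U$ with $b\ne0$ would then be independent of $V$ in group 2. But its largest possible value given $V=v$ is $L(v)|b|_\infty$, which depends on $v$. This proves (2).

*Step 6: the exponents.* Let $2\rho_i$ be the minimum of $a_{ik}/b_k$ over all maps $\pi$ and all $k$ with $b_k>0$. Such indices exist because $D(\theta_0)=0$. The minimum is positive because $D$ vanishes nowhere else. Lemma 1(ii) gives $\delta_i\le CD^{2\rho_i}$.

Now let a minimizing coordinate $s_k$ tend to zero, with the other coordinates equal to $1$. For every small $\epsilon>0$ this gives a point $\theta_\epsilon$ with
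$$D(\theta_\epsilon)=\epsilon,\qquad\delta_i(\theta_\epsilon)\ge c\,\epsilon^{2\rho_i}.\tag{6}$$
So no larger exponent works. Finally, $\rho_i\le1/2$, because $D$ is Lipschitz and $\Pi_i(\theta)$ has nonzero derivative along some curve through $\theta_0$. ∎

### 7.3 Proofs of Theorems 2 and 6

*Upper bounds.* Put $E_n=\sup_\theta|\hat g(\theta)-g(\theta)|$, where $g$ is computed under $P$. The functions $e^{\mathrm i\xi^{\mathsf T}y}$, with $\xi$ in a bounded set, are Lipschitz in $\xi$ with square-integrable constant $|y|$. They therefore form a Donsker class [20, Example 19.7], and $E_n=O_P(n^{-1/2})$.

If $H(P,P')\le Ln^{-1/2}$, samples from $P$ and $P'$ can be coupled so that they have the same regressors and the expected number of differing responses is at most $L\sqrt n$. The summands of $\hat\phi_x$ are bounded. Hence $\sqrt nE_n$ is bounded in probability uniformly over $\mathcal N_n(L)$.

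For $(\theta',P')\in\mathcal N_n(L)$, Theorem 1 and the definition of $\hat\theta$ give
$$|g(\theta')|\le CLn^{-1/2},\qquad|g(\hat\theta)|\le|g(\theta')|+2E_n .$$
Since $\delta_i\le C|g|^{2\rho_i}$, the triangle inequality through $\theta_0$ proves the first part of Theorem 2. Similarly, $\sup_{\mathcal C_n}|g|=O_P(n^{-1/2})$, which proves Theorem 6(a).

*Lower bounds.* Fix $\eta>0$. By (2) and (6), for large $n$ there are $\theta_n$ and $P_n\in\mathcal M^*(\theta_n)$ with
$$H(P,P_n)\le\eta n^{-1/2},\qquad\delta_i(\theta_n)\ge2cn^{-\rho_i}.$$
The laws of the two samples differ by at most $\eta$ in total variation. No estimate is within $cn^{-\rho_i}$ of both triples, so the two error probabilities sum to at least $1-\eta$. Taking $\eta=\min(L,1/3)$ completes the proof of Theorem 2.

Now take $\eta=\alpha$. A confidence set as in Theorem 6(b) contains both $\theta_0$ and $\theta_n$ with $P$-probability at least $1-3\alpha$. This proves that part.

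*Coverage.* Given the group sizes, $E|\hat\phi_x(\xi)-\phi_x(\xi)|^2\le1/n_x$ under any law. The estimates of $A_x$ and $B_x$ therefore have mean squared errors at most $9/\min_xn_x$ and $4/\min_xn_x$. At a triple satisfying both conditions, this gives
$$E|\hat g(\theta)|^2\le13K\sum_j|c_j|^2\big/\min_xn_x ,$$
and Markov's inequality applies.

*Dimensions.* The true pair qualifies with probability tending to one. For a lexicographically larger pair, A1 implies that $F(\theta,\cdot)\not\equiv0$ for every triple $\theta$ of those dimensions. The dimension count in Step 1, applied directly to $F$, shows that the corresponding $g$ has no zero. By compactness $\min|g|>0$, so this pair is rejected with probability tending to one. ∎

### 7.4 Proofs of Theorem 3 and Proposition 1

Outside any neighborhood of $\theta_0$, the function $D$ is bounded below. It therefore suffices to prove upper bounds for $\delta_i$ near $\theta_0$.

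*Proof of Theorem 3.* We prove the two inequalities
$$\delta_1\le C(\delta_3+D),\qquad\delta_1+\delta_3\le C(\delta_2+D),\tag{7}$$
with $\delta_2=0$ when $d=0$. Together with $\delta_2\le\delta_1+\delta_3$, they imply (a).

By Lemma 2, $\mathcal S_1^\perp$ has a basis of vectors $Mv$ with $M\in\mathcal A$ and $v\in\mathcal S_3$. Since $\Pi_1(\theta)\Pi_3(\theta)=0$, (4) gives
$$\Pi_1(\theta)Mv=M\Pi_1(\theta)\{\Pi_3-\Pi_3(\theta)\}v+O(D)=O(\delta_3+D).$$
As $\delta_1^2=2\|\Pi_1(\theta)(I-\Pi_1)\|^2$, the first inequality follows.

For the second, consider the smooth map
$$\Phi(\theta)=\Big(\Pi_2(\theta),\ \big([\Pi_1(\theta),M]\big)_M,\ \big(\Pi_3(\theta)(\mu_x-\mu_1)\big)_x\Big),$$
where $M$ runs through a basis of $\mathcal A$. By (4), $|\Phi(\theta)-\Phi(\theta_0)|\le C(\delta_2+D)$. It is enough to show that the differential of $\Phi$ at $\theta_0$ is injective.

A tangent vector has the form $([J,\Pi_i])_i$, where $J$ is skew-symmetric with zero diagonal blocks. Suppose it lies in the kernel. Then $[J,\Pi_2]=0$, so $J=L-L^{\mathsf T}$ with $L=\Pi_1J\Pi_3$, and
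$$[J,\Pi_3]=-[J,\Pi_1]=L+L^{\mathsf T}.$$
This matrix commutes with $\mathcal A$ and annihilates every $\mu_x-\mu_1$. Multiplying on the left by $\Pi_1$ shows that $L$ has both properties. Hence so do $L^{\mathsf T}$ and $J$.

It follows that $\nabla^2\kappa_x(\xi)J$ is skew-symmetric, and therefore
$$\{\nabla\kappa_x(\xi)-\mu_1\}^{\mathsf T}J\xi=(\mu_x-\mu_1)^{\mathsf T}J\xi+\int_0^1\xi^{\mathsf T}\nabla^2\kappa_x(\tau\xi)J\xi\,d\tau=0 .$$
So the law of $Y-\mu_1$ in each group is invariant under the rotations $e^{\tau J}$. These rotations map immaterial vectors to immaterial vectors. By A1, $J\mathcal S_3\subset\mathcal S_3$, which forces $L=0$. This proves (7).

Under the hypothesis of (b), (4) gives $\|\Pi_3(\theta)(I-\Pi_3)\|\le CD$. Thus $\rho_3=1/2$, and (a) gives the rest.

For (c), consider the map $\Pi\mapsto([\Pi,M])_M$ on projections of rank $u$. If its differential at $\Pi_1$ is injective, then (4) gives $\delta_1\le CD$. Otherwise, as above, some nonzero $L=\Pi_1L(I-\Pi_1)$ commutes with $\mathcal A$. Choose unit singular vectors $w\in\mathcal S_1$ and $t\perp\mathcal S_1$ with $Lt=\sigma w$, $L^{\mathsf T}w=\sigma t$ and $\sigma>0$. The identity $w^{\mathsf T}MLt=w^{\mathsf T}LMt$ yields
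$$w^{\mathsf T}\nabla^2\kappa_x(\xi)w=t^{\mathsf T}\nabla^2\kappa_x(\xi)t .$$
By Condition 2, the left side depends only on $\Pi_1\xi$ and the right side only on $\xi-\Pi_1\xi$. Both therefore equal the same constant, so $w$ and $t$ form a normal pair. ∎

*Proof of Proposition 1.* (a) The integer $k$ exists, since otherwise $(U,V)$ would be independent of $X$, contrary to A1.

First take $\theta$ near $\theta_0$ with $\mathcal S_1(\theta)=\mathcal S_1$. Then $A_x=0$. In the coordinates of $\theta_0$, the space $\mathcal S_3(\theta)$ consists of the vectors $(0,a^{\mathsf T}v,v)$, where $|a|\asymp\delta_3(\theta)$. At such a frequency, Taylor expansion gives
$$B_x=\frac{(\mathrm i\,a^{\mathsf T}v)^k}{k!}h_x(v)+O(|a|^{k+1}),$$
where
$$h_x(v)=E(U^ke^{\mathrm iv^{\mathsf T}V}\mid X=x)-E(U^ke^{\mathrm iv^{\mathsf T}V}\mid X=1).$$
Some $h_x$ is a nonzero analytic function. Integrating over $v$ and using compactness in $a/|a|$ gives $D\asymp|a|^k$.

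A general $\theta$ near $\theta_0$ can be brought to this form by a rotation within $C\delta_1(\theta)\le CD(\theta)$ of the identity. This changes $D$ and $\delta_3$ by $O(D)$. Hence $\delta_3\le CD^{1/k}$, and the exponent is sharp.

(b) Put $\beta=\mu_2-\mu_1$ and $\Delta=\Sigma_2-\Sigma_1$. By A1, the zero set of the form $v^{\mathsf T}\Delta v$ on $\beta^\perp$ is the subspace $\mathcal S_3$. The form is therefore semidefinite on $\beta^\perp$, with kernel $\mathcal S_3$. For unit vectors $v$, it follows that
$$\operatorname{dist}(v,\mathcal S_3)^2\le C(|v^{\mathsf T}\beta|+|v^{\mathsf T}\Delta v|).$$
By (4), $\delta_3^2\le CD$.

Since $d\ge2$, there is a unit vector in $\mathcal S_2\cap\beta^\perp$. Rotate one direction of $\mathcal S_3$ toward it through an angle $a$, keeping $\mathcal S_1$ fixed. Then $\delta_3\asymp|a|$, while $D=O(a^2)$ by Lemma 2. Hence $\rho_3=1/4$. ∎

### 7.5 Proofs of Theorems 4 and 5

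For a polynomial map $p$ with an isolated zero at the origin, consider the inequalities
$$|z|\le C|p(z)|^{\gamma},\qquad|z_1|\le C|p(z)|^{\gamma}$$
near zero. Let $\gamma(p)$ and $\gamma_1(p)$, respectively, be the suprema of the exponents for which they hold. Both are at most $1$, because $p$ is locally Lipschitz.

**Lemma 3.** *If $\gamma(p)>0$, there is a law with normal groups, satisfying A1 and A2 with $\dim\mathcal S_1=\dim\mathcal S_3=1$, for which $2\rho_3=\gamma(p)$ and $2\rho_1=\gamma_1(p)$.*

*Proof.* *Reduction to quadratic forms.* Introduce a variable for each monomial of degree between $2$ and $\deg p$. For each new variable, add a quadratic component that expresses it as an earlier variable times an original variable. Then rewrite $p$ as a linear function of all the variables. Near zero, the norm of the new map has the order of $|p|$ plus the distance from the new variables to the monomials they represent. Both exponents are unchanged. We may thus assume $\deg p\le2$.

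Next add variables $y_1,\dots,y_N$ and the components
$$y_1-|z|^2,\qquad y_{j+1}-y_j^2\quad(j<N),\qquad y_N^2 .$$
The resulting norm has the order of
$$|p(z)|+\sum_j\big|y_j-|z|^{2^j}\big|+|z|^{2^{N+1}}.$$
For large $N$ the last term is $O(|p(z)|)$, so the exponents are again unchanged.

Rename all the variables $z\in\mathbb R^m$, keeping $z_1$ first, and call the map $Q(z)$. Homogenize its components to quadratic forms $Q_1,\dots,Q_l$ in $(z_0,z)$. Reading the last chain of equations backward gives the following property:
$$\text{the common real zeros of }Q_1,\dots,Q_l\text{ are exactly the points with }z=0.\tag{8}$$

*The law.* Take $\mathbb R^r=\mathbb R^{m+1}\oplus\mathbb R^2$, with coordinate vectors $e_0,\dots,e_m$ and $e_0',e_1'$. Let $T$ be the tridiagonal matrix of order $m+1$ with diagonal entries $4$ and adjacent entries $1$. Its eigenvalues exceed $2$, and $e_0$ is a cyclic vector for it. Put $\Sigma=\operatorname{diag}(T,I_2)$. For a small $\epsilon>0$, use the $l+3$ groups
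$$N(0,\Sigma),\qquad N(e_0-e_0',\Sigma),\qquad N(e_1-e_1',\Sigma),\qquad N\{0,\operatorname{diag}(T+\epsilon Q_j,I_2)\},\quad j\le l .$$

By (8) and the two mean constraints, the immaterial vectors form the line $\mathcal S_3$ spanned by $e_0+e_0'$. The smallest $\Sigma$-invariant subspace containing this line is $(e_0')$ together with $\mathbb R^{m+1}$, that is, $(e_1')^\perp$. The line $\mathcal S_1$ spanned by $e_1'$ is reducing. So A1 holds.

*The exponents.* Near $\theta_0$, write
$$\mathcal S_3(\theta)=\operatorname{span}(1,z;\,y_0,y_1),\qquad\mathcal S_1(\theta)=\operatorname{span}(w;\,h,1).$$
Here $(z,y_0,y_1,w)$ are local coordinates. The number $h$ is determined by the orthogonality relation $w^{\mathsf T}(1,z)+hy_0+y_1=0$.

Every commutator $[\Pi_1(\theta),\Sigma_x]$ vanishes when $w=0$ and is thus $O(|w|)$. The commutator with $\Sigma$ has exact order $|w|$, because the spectra of $T$ and $I_2$ are disjoint. Lemma 2 gives
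$$D\asymp|w|+|y_0-1|+|y_1-z_1|+|Q(z)| .$$
In particular $h=-z_1+O(D)$, so
$$\delta_3+D\asymp|z|+D,\qquad\delta_1+D\asymp|z_1|+D .$$
These relations give $2\rho_3\ge\gamma(Q)$ and $2\rho_1\ge\gamma_1(Q)$. Setting $w=0$, $y_0=1$ and $y_1=z_1$ gives the reverse inequalities. ∎

*Proof of Theorem 4.* For integers $1\le a\le b$, take $p(z)=(z_1-z_2^a,\ z_2^b)$. Then $\gamma(p)>0$ and $|z_1|\le|p|+|p|^{a/b}$. The curve $z_1=z_2^a$ shows that this exponent is sharp. So $\gamma_1(p)=a/b$, and Lemma 3 with Theorem 1 proves the assertion about $\rho_1$.

For $\rho_3$, put $\lambda=1/(2\rho_3)$. We must show that its possible values are $1$, $2$ and the rationals $\lambda\ge3$. Arithmetic restrictions of this kind on Łojasiewicz exponents are known in singularity theory [8, 15]. We give a direct argument.

By (7), $\lambda$ is the least exponent such that $|g(\theta)|\ge c\operatorname{dist}(\theta,\theta_0)^\lambda$. After an invertible linear change of $g$, the inverse function theorem gives local coordinates $(y,z)$ centered at $\theta_0$ in which $g=(y,h(y,z))$ and $dh(0)=0$. Then
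$$|g|\asymp|y|+|h(0,z)|.$$
If there are no $z$ coordinates, then $\lambda=1$. Otherwise consider the quadratic part of $h(0,z)$. If it has no nonzero real zero, then $\lambda=2$. If it has one, then $|g|=O(|z|^3)$ along that line, so $\lambda\ge3$.

The maps $p(z)=z$ and $p(z)=z^2$ realize $\lambda=1$ and $\lambda=2$. Now let $\lambda=N+\ell/m$, with integers $N\ge3$, $m\ge2$ and $0\le\ell<m$. In the variables $x_0,\dots,x_m$, let $p$ have the components
$$x_ax_b-x_{a'}x_{b'}\quad(a+b=a'+b'),\qquad x_m^2-x_0^3,\qquad x_0^{N-2}x_\ell^2 .$$
On the curve $x_j=t^{2m+j}$ only the last component survives, and $|p|\asymp|x|^\lambda$.

Suppose that $|p(x)|=o(|x|^\lambda)$ along a sequence of nonzero points tending to zero. Any limit $\bar x$ of $x/|x|$ satisfies $\bar x_m=0$ and $\bar x_j^2=\bar x_{j-1}\bar x_{j+1}$ for $0<j<m$. Hence $\bar x_1=\dots=\bar x_m=0$, and $|x|\sim|x_0|$. Put $\tau_j=x_j/x_0$. Since $\lambda\ge3$,
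$$\tau_{j+1}=\tau_1\tau_j+o(|x_0|),\qquad\tau_m^2=x_0+o(|x_0|).$$
It follows that $\tau_j=\tau_1^j+o(|x_0|)$, then that $|\tau_1|\sim|x_0|^{1/(2m)}$, and then that $|\tau_\ell|\sim|x_0|^{\ell/(2m)}$. The last component of $p$ is therefore asymptotic to $|x|^\lambda$ in absolute value, a contradiction. So $\gamma(p)=1/\lambda$, and Lemma 3 completes the proof. ∎

*Proof of Theorem 5.* We use Gwoździewicz's theorem [8], also stated as Theorem 2 of [13]. If a real polynomial $h$ in $k$ variables has a strict local minimum at $h(0)=0$, then $h(t)\ge c|t|^{(\deg h-1)^k+1}$ near zero.

For $v\in\mathcal S_3$, define on $\mathcal S_3^\perp$ the polynomial
$$h_v(t)=\sum_x\Big[\{(v+t)^{\mathsf T}(\mu_x-\mu_1)\}^2+\{(v+t)^{\mathsf T}(\Sigma_x-\Sigma_1)(v+t)\}^2\Big].$$
It has degree at most $4$ in $u+d$ variables. By normality and A1, its only zero is $t=0$.

Near $\theta_0$, write $\mathcal S_3(\theta)=\{v+Rv:v\in\mathcal S_3\}$ with $R:\mathcal S_3\to\mathcal S_3^\perp$ linear. By (4), $h_v(Rv)\le CD^2$. Letting $v$ run through a basis gives
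$$\delta_3\le C\|R\|\le CD^{2/(3^{u+d}+1)}.$$
With Theorem 3(a), this proves the first assertion.

For the second, let $m=r-3$ and take the classical chain of squares [13, Example 1],
$$Q(z)=(z_2-z_1^2,\ \dots,\ z_m-z_{m-1}^2,\ z_m^2).$$
Near zero,
$$|Q(z)|\asymp\sum_{j\ge2}\big|z_j-z_1^{2^{j-1}}\big|+|z_1|^{2^m},$$
so $\gamma(Q)=\gamma_1(Q)=2^{-m}$. The homogenized components already satisfy (8), so the law in Lemma 3 can be built without extra variables. It has $m+3=r$ responses and $r$ groups, and $\rho_1=\rho_3=2^{-(r-2)}$. Theorem 3(a) gives the same value for $\rho_2$. ∎
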